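# Counterfactual Fairness with Continuous Attributes: Criterion, Sharp Bound and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a classifier is counterfactually fair is usually not determined by the causal graph and the data, so its unfairness has to be bounded. For finite attributes the sharp bounds solve a polynomial program. We determine what happens for continuous attributes, for every Markovian causal graph and every set of profile attributes. The answer depends on one graphical condition, which we call *relaying*.

When the condition holds, the sharp bounds equal the optimum of an explicit coupling program, and a linear program gives the most accurate certifiably fair classifier. The bounds take polynomial time if the mediators form a chain, and are NP-hard otherwise. When the condition fails, no algorithm can distinguish a classifier whose unfairness is at most $\varepsilon$ in every compatible model from one whose unfairness is at least $1-\varepsilon$ in some compatible model. This holds even for positive histogram densities that are known exactly.

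## 1 Introduction

Counterfactual fairness asks whether people with a given profile would have received the same decisions had their sensitive attribute been different [Kusner *et al.*, 2017]. The question involves two worlds at once, and models that agree on all data may answer it differently [Shpitser and Pearl, 2008]. Wu *et al.* [2019a] proposed a three-step response: detect unidentifiability from the graph, bound the unidentifiable quantity, and train a classifier against the bounds. Their bounds take the extreme values over the counterfactual mediators, which can be conservative. Their approach thus leads to a basic question: *for which graphs can one find the sharp bounds, and the best classifier that they certify?*

For finite attributes, response functions make the sharp bounds computable in every graph [Balke and Pearl, 1994; Wu *et al.*, 2019b; Zhang *et al.*, 2022; Duarte *et al.*, 2024]. The problem is NP-hard in general [Zaffalon *et al.*, 2023]. Recent work studies when it is linear [Bellot, 2026] and how it simplifies given a complete factual record [Zhou and Sun, 2026].

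Less is known for continuous attributes. Melnychuk *et al.* [2023] show that conditioning on an exact outcome gives uninformative bounds. Tan *et al.* [2024] obtain consistent neural bounds under Lipschitz assumptions on the mechanisms. The closest mathematical work concerns couplings that respect a time order or a graph [Backhoff *et al.*, 2017; Beiglböck *et al.*, 2022; Cheridito and Eckstein, 2025]. Such a coupling may consult both worlds at each step, whereas a causal mechanism sees only its own parents in its own world. We determine exactly when this difference matters.

Our main result (Theorems 1 and 2) is the following classification. It concerns profiles of positive probability and places no regularity assumption on the mechanisms.

| Graph | Sharp bounds |
|---|---|
| The mediators form a chain | Explicit, polynomial time |
| All mediators are relayed, but they do not form a chain | Explicit, NP-hard |
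| Some mediator is not relayed | Uncomputable within any error below $1/2$ |

The proofs use several known ideas. For sharpness, we pass instructions between the worlds with a one-time pad, and we equalize probability masses by averaging over scales, in the spirit of van Dam and Hayden [2003]. For uncomputability, we show that every unrelayed mediator encodes games with entangled players, although the causal model is entirely classical, and we apply MIP\* = RE [Ji *et al.*, 2020]. That reduction uses Fourier decoding as in Håstad [2001] and the Cauchy–Schwarz method of Babai *et al.* [1992]. The obstruction was suggested to us by the impossibility of information-theoretic homomorphic secret sharing for products [Boyle *et al.*, 2018].

## 2 Preliminaries

### 2.1 Structural Causal Model and Counterfactual Fairness

Fix a directed acyclic graph $\mathcal G$ on $\{S\}\cup\mathbf X$ and profile attributes $\mathbf Z\subseteq\mathbf X$. The sensitive variable $S$ takes the values $s^-,s^+$. Each *attribute* $X\in\mathbf X$ takes values in $[0,1)$.

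A Markovian model consists of Borel mechanisms $X=f_X(\mathsf{Pa}(X),U_X)$, and one for $S$, with independent noises on standard Borel spaces [Pearl, 2009]. We write $X^\pm$ for the value of $X$ under $do(s^\pm)$, and $[m]=\{1,\dots,m\}$.

**Definition 1 (Instance).** Cut $[0,1)$ into $m$ equal bins, and let $\bar x\in[m]$ be the bin of $x$. An instance lists $m$ and the following data.

1. Positive rational conditional probability tables $K_S$ and $K_X$ for $S$ and the bins, following $\mathcal G$. Given its parents, $X$ is uniform within its bin.
2. A classifier, given by its rational probability $h(s,\bar{\mathbf x})\in[0,1]$ of a positive decision $\hat y$.
3. A profile, which is a nonempty set $E$ of bin vectors of $\mathbf Z$.

A model is *compatible* if it generates this observational distribution. Section 3.4 treats general densities.

**Definition 2 (Sharp Bounds).** For a compatible model, put
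$$Q=\mathbb E\big[h(s^+,\bar{\mathbf X}^+)\mid S=s^-,\ \bar{\mathbf Z}\in E\big],\qquad DE=Q-P(\hat y\mid s^-,E).$$
The sharp bounds $ub$ and $lb$ are the supremum and infimum of $Q$ over compatible models. The classifier is *certifiably $\tau$-fair* on $E$ if $|DE|\le\tau$ in all of them.

Here $DE$ is the unfairness measure of Wu *et al.* [2019a], and its second term is observable. Integrating out $U_S$ gives
$$Q=\mathbb E\,c(\bar{\mathbf X}^-,\bar{\mathbf X}^+),\qquad c(\mathbf i,\mathbf j)=\frac{K_S(s^-\mid\mathbf i)\,1_E(\mathbf i)\,h(s^+,\mathbf j)}{P(s^-,E)}.\tag{1}$$

We may assume that each mechanism has the prescribed law at *every* parent value. By positivity, the exceptional parent values form a Lebesgue-null set. By induction along $\mathcal G$, correcting the mechanisms there almost surely changes neither world.

### 2.2 Entangled Games and Couplings

A game has finite question and answer sets $\mathcal Q,\mathcal O$, a distribution on $\mathcal Q^2$, and winning sets $\mathrm{Win}(q,r)\subseteq\mathcal O^2$. A strategy consists of a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$ and operators satisfying $\sum_a\Lambda_{qa}^*\Lambda_{qa}=\sum_b\Lambda_{rb}'^*\Lambda'_{rb}=I$. It answers with probabilities
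$$p(a,b\mid q,r)=\|(\Lambda_{qa}\otimes\Lambda'_{rb})\psi\|^2.$$
The supremum of the winning probability is $\mathrm{val}^*$. It does not increase if we allow arbitrary Hilbert spaces, $\|\psi\|\le1$, and operator sums at most $I$. To see this, truncate the Schmidt decomposition of $\psi$, compress the operators $\Lambda^*\Lambda$, and assign the missing mass to any answer.

**Lemma 1.** *Fix $\delta>0$. From a Turing machine one can compute a game with uniform questions such that $\mathrm{val}^*=1$ if the machine halts, and $\mathrm{val}^*\le\delta$ otherwise.*

*Proof.* Ji *et al.* [2020] prove this for $\delta=1/2$ and a general question distribution. Make the distribution uniform and accept all answers outside its old support. Value $1$ is preserved, and a value at most $1/2$ becomes at most $1-1/(2|\mathcal Q|^2)$.

For product question distributions, $n$-fold parallel repetition turns value $1-\gamma$ into at most $(1-\gamma^3)^{\Omega(n/\log|\mathcal O|^2)}$ [Jain *et al.*, 2014, Theorem I.2]. It preserves value $1$ and uniformity, so a computable number of repetitions suffices. □

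**Lemma 2** ([Beiglböck *et al.*, 2022, Theorem 2.3]). *Let $\kappa^z$ be a Borel family of couplings of two uniform laws on $[0,1)$. There are measure-preserving bijections $\phi^z$ of $[0,1)\times[0,1]$, jointly Borel in $z$ and their argument, such that for uniform $\omega$ the first coordinates of $\omega$ and $\phi^z(\omega)$ have joint law $\kappa^z$.*

## 3 Quantifying and Sharply Bounding Counterfactual Fairness

### 3.1 The Graphical Criterion

Partition the attributes into three sets:

- $\mathbf A$, the non-descendants of $S$;
- $\mathbf B$, the *mediators*, which are the descendants of $S$ that lie in $\mathbf Z$ or are ancestors of $\mathbf Z$;
- $\mathbf C$, the remaining descendants of $S$.

The set $\mathbf C$ contains all its own descendants and enters (1) only through the world $s^+$. So we may average $h(s^+,\cdot)$ over $\prod_{C\in\mathbf C}K_C$ and delete $\mathbf C$ when computing $Q$.

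For $V\in\mathbf B$, let $\mathsf I(V)$ be the set of other attributes that have a directed path to $V$ with all interior vertices in $\mathbf B$. For $A\in\mathbf A$, put $\mathsf I(A)=\emptyset$. Then $X\in\mathsf I(V)$ implies $\mathsf I(X)\subseteq\mathsf I(V)$.

**Definition 3 (Relay).** A mediator $V$ is *relayed* if it has no parent in $\mathbf B$, or if some parent $M\in\mathbf B$, called a *relay*, satisfies
$$\mathsf I(V)\subseteq\mathsf{Pa}(V)\cup\mathsf I(M).$$
The mediators *form a chain* if ancestry orders them totally.

In words, all the causes in $\mathsf I(V)$ that $V$ does not see directly must lie behind a single parent. In a chain, each mediator is a relay for the next.

| | Edges, with $\mathbf Z=\{V\}$ | Type |
|---|---|---|
| (a) | $S\to M_1\to M_2\to V$, $A\to M_1$ | chain |
| (b) | $S\to M_i\to V$ for $i=1,2$, and $A_1\to M_1$ | relayed |
| (c) | the edges of (b), and $A_2\to M_2$ | not relayed |
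| (d) | the edges of (c), and $A_2\to V$ | relayed |
| (e) | $S\to M_i\to V$ and $A_j\to M_i$ for all distinct $i,j\in[k]$, $k\ge3$ | not relayed |

*Table 1: Examples of the criterion.*

### 3.2 Bounding the Counterfactual Quantity

**Definition 4 (Plan).** A plan assigns to each mediator $V$, and each pair $(\mathbf i,\mathbf j)$ of bin vectors on $\mathsf I(V)$, a coupling $\pi_V(\cdot,\cdot\mid\mathbf i,\mathbf j)$ of $K_V(\cdot\mid s^-,\mathbf i)$ and $K_V(\cdot\mid s^+,\mathbf j)$. Its law and value are
$$\pi(\mathbf i,\mathbf j)=\prod_{A\in\mathbf A}K_A(i_A\mid\mathbf i)\,1[i_A=j_A]\prod_{V\in\mathbf B}\pi_V\big(i_V,j_V\mid\mathbf i_{\mathsf I(V)},\mathbf j_{\mathsf I(V)}\big),\qquad Q_\pi=\sum_{\mathbf i,\mathbf j}\pi(\mathbf i,\mathbf j)\,c(\mathbf i,\mathbf j).$$

The value is affine in each coupling separately. Its extremes are therefore attained at *extreme plans*, in which every coupling is a vertex of its transportation polytope. There are finitely many of these, and they are rational.

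**Proposition 1.** *In any graph and any compatible model, the law of $(\bar{\mathbf X}^-,\bar{\mathbf X}^+)$ is a mixture of plans.*

*Proof.* Given the parents of a mediator $V$ in both worlds, generate $(V^-,V^+)$ in two stages. First draw the two bins from their conditional law. Then obtain the values as a Borel function of the parents, the bins and an independent uniform seed. For $A\in\mathbf A$, the position within the bin is itself an independent seed.

Condition on all seeds. By induction, the values on $\mathsf I(V)$ are now functions of the bins on $\mathsf I(V)$. So the conditional law of the two bins of $V$ depends only on those bins, and it has the required marginals. □

The converse is harder, because a plan uses information from both worlds and from non-parents.

**Proposition 2.** *If every mediator is relayed, every plan is a limit of laws of $(\bar{\mathbf X}^-,\bar{\mathbf X}^+)$ in compatible models.*

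*Proof.* Rational plans are dense, so let all the couplings have a common denominator $n$.

**Step 1: Turning couplings into permutations.** Let $\mathcal F$ be the set of integers $\prod_{p\le n}p^{e_p}$, where $p$ runs over primes and $0\le e_p<H$. Put
$$\mathcal F'=\{e\in\mathcal F: ae\in\mathcal F\text{ for all }a\in[n]\}.$$
Then $\lambda=|\mathcal F'|/|\mathcal F|$ tends to $1$ as $H\to\infty$.

A *tag* is a pair $(d,u)$ with level $d\in\mathcal F$ and $u\in[d]$. Give it probability $\nu(d,u)=1/(d|\mathcal F|)$. A *label* of a mediator is a bin together with a tag. A label of $A\in\mathbf A$ is just a bin.

Consider one coupling $\pi_V$ of the plan, with marginals $k^-,k^+$. We claim that there are a permutation $\theta$ of the labels and a rational coupling $\tilde\pi$ of $k^-\otimes\nu$ and $k^+\otimes\nu$ such that
$$\tilde\pi\big(\ell^+=\theta(\ell^-)\text{ and the bins are }(i,j)\big)\ge\lambda\,\pi_V(i,j).\tag{2}$$

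For $e\in\mathcal F'$, bin $i$ has $nk^-(i)e$ labels at level $nk^-(i)e$. Each has mass $1/(ne|\mathcal F|)$ under $k^-\otimes\nu$. Likewise, bin $j$ has $nk^+(j)e$ labels of that same mass under $k^+\otimes\nu$. Match $n\pi_V(i,j)e$ of the former with as many of the latter, disjointly for all $i,j$. This moves mass $\pi_V(i,j)/|\mathcal F|$ from $i$ to $j$.

Different values of $e$ use different levels within each bin. Extend the resulting matching to a permutation, and couple the leftover masses independently. This proves (2).

Define a map $\Theta$ on label vectors recursively. It fixes the labels on $\mathbf A$. At a mediator $V$, it applies the permutation $\theta$ belonging to the bins of $\ell$ and $\Theta(\ell)$ on $\mathsf I(V)$.

Call a set *closed* if it contains $\mathsf I(X)$ whenever it contains $X$. If $\mathbf D\subseteq\mathbf D'$ are closed and the labels on $\mathbf D$ are fixed, then $\Theta$ acts bijectively on the label vectors over $\mathbf D'\setminus\mathbf D$, since it can be inverted in topological order.

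**Step 2: Attaching keys.** For each mediator $X$ with a parent in $\mathbf B$, fix a relay $M$ and put
$$\mathbf R_X=\mathsf I(X)\setminus(\mathsf I(M)\cup\{M\})\subseteq\mathsf{Pa}(X).$$
In reverse topological order, we define for each mediator $V$ an integer $n_V$ and permutations $\chi_V[\ell]$ of $[n_V]$, indexed by the label vectors $\ell$ on $\mathsf I(V)$.

A *key* for $X$ is a function from label vectors on $\mathbf R_X$ to permutations of $[n_X]$. A *state* of $V$ is a label together with one key for each $X$ whose chosen relay is $V$. Under the *state law*, the bin follows $K_V$, the tag follows $\nu$, and the keys are uniform, all independently.

Given $\ell$ on $\mathsf I(V)$, couple two states as follows. Draw $(\ell_V^-,\ell_V^+)$ from the coupling $\tilde\pi$ belonging to the bins of $\ell$ and $\Theta(\ell)$. Draw the keys $\sigma_X^-$ independently and uniformly. For every label vector $\ell'$ on $\mathsf I(X)$ that extends $(\ell,\ell_V^-)$, set
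$$\sigma_X^+\big(\Theta(\ell')_{\mathbf R_X}\big)=\chi_X[\ell']\circ\sigma_X^-\big(\ell'_{\mathbf R_X}\big).\tag{3}$$

The sets $\mathsf I(V)\cup\{V\}\subseteq\mathsf I(X)$ are closed, so (3) defines each entry of $\sigma_X^+$ exactly once. Given the labels, $\sigma_X^-\mapsto\sigma_X^+$ is a bijection. The keys $\sigma_X^+$ are therefore uniform and independent of the labels and of each other. We have obtained a rational coupling of the two state laws, which we call the *designed coupling*.

Let $n_V$ be a common denominator of all state laws and designed couplings of $V$. For each parent configuration in the table $K_V$, choose a map from $[n_V]$ to states that sends the uniform law to the state law. Call its argument the *rank*. By counting, there is a permutation $\chi_V[\ell]$ such that the ranks $r$ and $\chi_V[\ell](r)$, with $r$ uniform, produce the designed coupling.

**Step 3: Defining the mechanisms.** Cut each bin of $V$ into one subinterval for each choice of tag and keys, with lengths proportional to their probabilities. A child can then read the state of $V$ from its value. The mechanism of $V$ computes a rank $r_V$, converts it into a state, and outputs a uniform point of that state's subinterval.

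Let $u_V$ be uniform on $[n_V]$ and part of the noise $U_V$.

- If $V$ has a relay, put $r_V=\sigma_V(\ell_{\mathbf R_V})(u_V)$. The key is read from the relay, and the labels from the parents in $\mathbf R_V$.
- Otherwise $S$ is a parent, and $\mathsf I(V)=\mathsf{Pa}(V)\setminus\{S\}\subseteq\mathbf A$. Put $r_V=u_V$ under $s^-$, and $r_V=\chi_V[\ell_{\mathsf I(V)}](u_V)$ under $s^+$.

For every parent value, the rank is uniform. With any compatible mechanisms for $S$ and $\mathbf A$, the model is therefore exactly compatible.

**Step 4: Checking the joint law.** Reveal $\mathbf A$ and then the mediators in topological order. Suppose that $\ell^+=\Theta(\ell^-)$ holds before $V$. By induction, the states of each earlier mediator were drawn from its designed coupling. In particular, (3) holds for the keys of $V$ if it has a relay.

In both cases of Step 3 we get $r_V^+=\chi_V[\ell^-_{\mathsf I(V)}](r_V^-)$, with $r_V^-$ uniform. So $V$ also has its designed coupling, and (2) applies. The law of the bins thus dominates $\lambda^{|\mathbf B|}\pi$ entrywise. Let $H\to\infty$. □

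**Proposition 3.** *Fix a graph in which every mediator is relayed. If the mediators form a chain, $ub$ and $lb$ are computable in polynomial time. Otherwise, deciding whether $ub$ is at least a given rational is NP-complete.*

*Proof.* By Propositions 1 and 2, $ub=\max_\pi Q_\pi$ and $lb=\min_\pi Q_\pi$.

Let $V_1,\dots,V_n$ be a chain. Put $\mathbf A_l=\mathbf A\cap\mathsf I(V_l)$ and $\mathbf A_{n+1}=\mathbf A$. These sets increase with $l$. Under any plan, given the bins on $\mathsf I(V_l)\cup\{V_l\}$, the bins of $\mathbf A$ have their observational law given $\bar{\mathbf A}_l$. Hence the backward induction of bicausal transport [Backhoff *et al.*, 2017] applies. With $\mathbf b$ denoting the bins on $\mathsf I(V_l)$ in both worlds,
$$F_{n+1}=c,\qquad F_l(\mathbf b)=\max_{\pi_{V_l}(\cdot\mid\mathbf b)}\sum_{i,j}\pi_{V_l}(i,j\mid\mathbf b)\,\mathbb E\big[F_{l+1}(\mathbf b,i,j,\bar{\mathbf A}_{l+1})\mid\bar{\mathbf A}_l\big],\tag{4}$$
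and $ub=\mathbb EF_1$. This involves polynomially many transportation problems. Minimizing instead gives $lb$.

In general, an extreme plan is a certificate of polynomial size. For hardness, take incomparable mediators $V_1,V_2$. We reduce from deciding whether a bipartite graph with two parts of size $n$ contains $K_{k,k}$ [Garey and Johnson, 1979, GT24].

Identify the bins with $[n]^2$. For $l=1,2$, copy coordinate $l$ of the bin along a path from $V_l$ to $\mathbf Z$. To keep the tables positive, resample it uniformly with probability $\delta$ at each step. Let all other coordinates, and $S$, be independent and uniform. Let $E$ say that both copied coordinates end in $[k]$. Let $h$ test whether coordinate $1$ of $V_1$ is adjacent to coordinate $2$ of $V_2$.

Under a plan, the pairs at $V_1$ and $V_2$ are independent given the bins on $\mathsf I(V_1)\cup\mathsf I(V_2)$. By Birkhoff's theorem, each relevant coordinate is then coupled by a mixture of permutations, and any two permutations are available. So $ub$ is within $O(\delta n^2)$ of the largest edge density of a $k\times k$ subgraph. That density is either $1$ or at most $1-n^{-2}$. Take $\delta$ to be a small multiple of $n^{-4}$. □

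### 3.3 An Unrelayed Mediator with Two Remote Causes

Consider graph (c) of Table 1. The passage between the worlds acts on functions of $M_1$ by an operator that depends on $A_1$. It acts on functions of $M_2$ by an operator that depends on $A_2$. The mechanism of $V$ is a function of both mediators, and so it is a vector in a tensor product. This is the structure of an entangled strategy. We formalize it in a way that will cover all graphs.

Let $\Omega=\prod_{x\in\mathcal P}\Omega_x$ be a product of standard Borel probability spaces over a finite poset. A Borel map $\Phi:\Omega\to\Omega$ is *triangular* if $\Phi(\omega)_x=\phi_x(\omega_{<x},\omega_x)$, where each $\phi_x(\omega_{<x},\cdot)$ is a measure-preserving bijection. Triangular maps preserve the product measure and form a group. Restriction to a down-set is a homomorphism.

**Definition 5 (Systems and Tests).** Let $\mathbf w=(w_1,\dots,w_k)$ be uniform on a product of finite sets. A *$k$-system* is a family of triangular maps $\Phi_{\mathbf w}$ together with down-sets $D_1,\dots,D_k$ covering $\mathcal P$, such that the restriction of $\Phi_{\mathbf w}$ to $D_j$ does not depend on $w_j$.

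A *test* is a Borel function $g(\mathbf w,y)\in[-1,1]$, where $y\in\mathbb R^{\mathcal U}$ and $\mathcal U$ is finite. Put
$$\|g\|=\sup\big|\mathbb E_{\mathbf w,\omega}\,f(\Phi_{\mathbf w}\omega)\,g(\mathbf w,Y(\omega))\big|.$$
The supremum is over all $k$-systems, all Borel $f:\Omega\to[-1,1]$, and all standard Gaussian vectors $Y:\Omega\to\mathbb R^{\mathcal U}$.

Fix $\rho\in\{1/2,1/4,1/8,\dots\}$, and let $t$ be the number that a standard Gaussian exceeds with probability $\rho$. Take a game with uniform questions, an integer $N$, and real unit vectors $\mu_{qr}=(\mu_{qrab})_{a,b}$ supported on $\mathrm{Win}(q,r)$.

Let $w_1=(q,\alpha)$ and $w_2=(r,\beta)$, where $\alpha,\beta\in\{\pm1\}^{[N]\times\mathcal O}$. With $\mathcal U=\{0\}\cup([N]\times\mathcal Q^2\times\mathcal O^2)$, define
$$L_i=\sum_{a,b}\mu_{qrab}\,\alpha_{ia}\beta_{ib}\,y_{iqrab},\qquad L=\frac1{\sqrt N}\sum_{i=1}^NL_i,\qquad g=1[L>t]-\rho.\tag{5}$$
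For fixed $\mathbf w$ and standard Gaussian $y$, the variables $y_0,L_1,\dots,L_N$ are independent standard Gaussians.

**Lemma 3.** *For every $\delta>0$ there is an $N$, depending only on $\rho$ and $\delta$, such that the test (5) satisfies $\|g\|\le\delta+2^N\sqrt{\mathrm{val}^*}$.*

*Proof.* Expand $1[x>t]-\rho=\sum_{d\ge1}c_d\mathrm H_d(x)$ in orthonormal Hermite polynomials, and put $L_J=\prod_{i\in J}L_i$. Gaussian integration by parts shows that $\mathbb E[\mathrm H_d(L)L_J]$ equals $\sqrt{d!}\,N^{-d/2}$ if $|J|=d$, and $0$ otherwise.

The projection of $g$ onto the orthonormal family $(L_J)_{J\ne\emptyset}$ therefore has squared norm $\sum_dc_d^2\binom Nd d!\,N^{-d}$, which tends to $\sum_dc_d^2$. Choose $N$ so that the residual has $L^2$ norm at most $\delta$. The coefficients of the projection do not depend on $\mathbf w$ and have absolute value at most $1$. It remains to prove
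$$|\mathbb E\,f(\Phi_{\mathbf w}\omega)L_J|\le\sqrt{\mathrm{val}^*}\qquad(J\ne\emptyset).\tag{6}$$

Split $\omega$ into $\omega_0,\omega_1,\omega_2$ over $D_1\cap D_2$, $D_2\setminus D_1$ and $D_1\setminus D_2$. Then
$$\Phi_{\mathbf w}(\omega)=\big(\phi_0(\omega_0),\ \phi_1^{w_1}(\omega_0,\omega_1),\ \phi_2^{w_2}(\omega_0,\omega_2)\big).$$
For fixed $\omega_0$, composition with the last two maps defines unitaries $T_{w_1},T'_{w_2}$ on the $L^2$ spaces of $\omega_1$ and $\omega_2$. Thus
$$f\circ\Phi_{\mathbf w}=(T_{w_1}\otimes T'_{w_2})\psi,\qquad\psi=f(\phi_0(\omega_0),\cdot,\cdot),\qquad\|\psi\|\le1.\tag{7}$$

Choose $i\in J$, and fix all rows of $\alpha$ and $\beta$ except row $i$. Averaging over that row, put
$$\Lambda_{qa}=\mathbb E[\alpha_{ia}T_{q,\alpha}],\qquad\Lambda'_{rb}=\mathbb E[\beta_{ib}T'_{r,\beta}].$$
Bessel's inequality gives $\sum_a\Lambda_{qa}^*\Lambda_{qa}\le I$, and likewise for $\Lambda'$. Given the fixed rows, the expectation in (6) equals
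$$\mathbb E_{\omega_0,q,r}\sum_{(a,b)\in\mathrm{Win}(q,r)}\big\langle(\Lambda_{qa}\otimes\Lambda'_{rb})\psi,\ \mu_{qrab}Y_{iqrab}L_{J\setminus\{i\}}\big\rangle.$$

Apply Cauchy–Schwarz. For each $\omega_0$, the squared norms of the left vectors, summed over answers and averaged over questions, total at most $\mathrm{val}^*$. For the right vectors the total is $1$ after averaging over $\omega_0$, because $Y$ is standard Gaussian and each $\mu_{qr}$ is a unit vector. This proves (6). □

### 3.4 Extending to the General Case

In graph (e), any two remote causes lie behind a common parent, so Lemma 3 does not apply directly. We handle this by adding pointers.

The *lift* of a test $g$ of arity $k$ is a test $g'$ of arity $k+1$. For $j\le k$, its $j$-th argument is an array $(w_j^1,\dots,w_j^H)$. Its last argument is a pointer $l\in[H]$. Its value is $g(\mathbf w^l,y)$.

**Lemma 4.** $\|g'\|^2\le1/H+\|g\|$.

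*Proof.* Take a $(k+1)$-system $\Phi_{\mathbf w,l}$. Changing variables, applying Cauchy–Schwarz, and changing variables again gives
$$\Big|\mathbb E_{\mathbf w,\omega}\,f(\omega)\,\mathbb E_l\,g\big(\mathbf w^l,Y(\Phi_{\mathbf w,l}^{-1}\omega)\big)\Big|^2\le\mathbb E_{l,l'}\mathbb E_{\mathbf w,\omega}\,g\big(\mathbf w^{l'},Y(\Psi\omega)\big)\,g\big(\mathbf w^l,Y(\omega)\big),$$
where $\Psi=\Phi_{\mathbf w,l'}^{-1}\Phi_{\mathbf w,l}$. The terms with $l=l'$ contribute at most $1/H$.

For $l\ne l'$, fix all array entries except $\mathbf w^l$. The map $\Psi$ is the identity on $D_{k+1}$, and its restriction to $D_j$ does not depend on $w_j^l$. So it is a $k$-system in $\mathbf w^l$, with down-sets $D_j\cup D_{k+1}$. The function $g(\mathbf w^{l'},Y(\cdot))$ is fixed and bounded by $1$. Each such term is therefore at most $\|g\|$. □

Now suppose that some mediator is not relayed, and let $V$ be the first one in a topological order. Choose an inclusion-minimal set
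$$\mathbf W=\{W_1,\dots,W_k\}\subseteq\mathsf I(V)\setminus\mathsf{Pa}(V)$$
that is contained in $\mathsf I(M)$ for no mediator parent $M$ of $V$. Each element of $\mathsf I(V)\setminus\mathsf{Pa}(V)$ lies in some such $\mathsf I(M)$, so $k\ge2$. By minimality, there are mediator parents $M_1,M_2$, necessarily distinct, with
$$\mathbf W\setminus\{W_2\}\subseteq\mathsf I(M_1),\qquad\mathbf W\setminus\{W_1\}\subseteq\mathsf I(M_2).\tag{8}$$

Lift the test (5) $k-2$ times. The result still has the form $g=1[L(\mathbf w,y)>t]-\rho$. The pair $(q,\alpha)$ that it selects does not depend on $w_2$, and the pair $(r,\beta)$ does not depend on $w_1$.

Give $V$ and all its ancestor attributes uniform tables. Read $w_j$ from $W_j^+$ by cutting $[0,1)$ into equal intervals.

Let $\Gamma:[0,1)\to\mathbb R^{\mathcal U}$ distribute binary digits among the coordinates and then apply the Gaussian quantile function to each. Up to null sets, it is a bijection taking the uniform law to the standard Gaussian. We give the first $\log_2(1/\rho)$ digits to coordinate $0$, so that $\Gamma(v)_0>t$ means $v\in[1-\rho,1)$ almost everywhere.

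**Lemma 5.** *In every compatible model, $\big|\mathbb E\,1[V^-\ge1-\rho]\,g(\mathbf w,\Gamma(V^+))\big|\le\|g\|$.*

*Proof.* Generate both worlds on $\mathsf I(V)$ from independent uniform points $\omega_X\in[0,1)\times[0,1]$, whose first coordinates are the values $X^+$. For $X\in\mathbf A$, put $X^-=X^+$. For a mediator $X$, apply Lemma 2 to the law of $(X^+,X^-)$ given the values $z$ of its parents in both worlds. Let $X^-$ be the first coordinate of $\phi_X^z(\omega_X)$. This reproduces the joint law of the model.

Split the interval index $w_j$ off from $\omega_{W_j}$, and keep the independent remainder as the coordinate $\omega_{W_j}$. Order $\mathsf I(V)$ by declaring $X'<X$ when $X'\in\mathsf I(X)$. Add $U_V$ as an isolated coordinate. The parameter $z$ of $X$ is then a function of $\omega_{<X}$ and of those $w_j$ with $W_j\in\mathsf I(X)$.

Let $\Phi_{\mathbf w}$ apply $\phi_X^z$ at each mediator parent $X$ of $V$, with $z$ computed from $(\mathbf w,\omega)$, and fix all other coordinates. This map is triangular.

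Let $D_j$ consist of $U_V$ and all $X$ with $W_j\notin\mathsf I(X)$. These are down-sets, and the restriction to $D_j$ does not depend on $w_j$. They cover the poset, because each $\mathsf I(X)$ lies in $\mathsf I(M)$ for some mediator parent $M$, and no such set contains $\mathbf W$. So we have a $k$-system.

No $W_j$ is a parent of $V$. Hence $\Gamma(V^+)$ is a standard Gaussian function of $\omega$ alone, and $V^-$ is a fixed function of $\Phi_{\mathbf w}\omega$. Definition 5 now gives the claim. □

**Lemma 6.** *For every $\delta>0$ there is $\eta>0$, depending only on $\rho$ and $\delta$, with the following property. Suppose a strategy satisfies*
$$\sum_{a,b}\mu_{qrab}\sqrt{p(a,b\mid q,r)}\ge1-\eta\qquad\text{for all }q,r.$$
*Then in some compatible model,*
$$1[V^-\ge1-\rho]=1[L(\mathbf w,\Gamma(V^+))>t]$$
*with probability at least $1-\delta$. The same holds in another compatible model with $-L$ in place of $L$.*

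*Proof.* **Step 1: Unitaries.** Give each player an extra register with basis vectors $|i,0\rangle$ and $|i,q,a\rangle$. Extend the isometry
$$v\otimes|i,0\rangle\mapsto\sum_a\alpha_{ia}\Lambda_{qa}v\otimes|i,q,a\rangle$$
to a unitary $T=T_{q,\alpha}$. Define $T'=T'_{r,\beta}$ in the same way.

Put $e_0=N^{-1/2}\sum_i\psi\otimes|i,0\rangle|i,0\rangle$. Let $e_{iqrab}$ be the normalization of
$$(\Lambda_{qa}\otimes\Lambda'_{rb})\psi\otimes|i,q,a\rangle|i,r,b\rangle.$$
If this vector vanishes, take any unit vector with the same register values. The vectors $(e_u)_{u\in\mathcal U}$ are orthonormal, and
$$(T\otimes T')e_0=\frac1{\sqrt N}\sum_{i,a,b}\sqrt{p(a,b\mid q,r)}\,\alpha_{ia}\beta_{ib}\,e_{iqrab}.\tag{9}$$

**Step 2: The mechanism of $V$.** Through measure isomorphisms, regard $M_1$ and $M_2$ as lists $x_1,\dots,x_R$ and $x'_1,\dots,x'_R$ of independent standard complex Gaussian vectors in the two players' spaces. Define the real matrix
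$$\Xi_{ul}=\sqrt{2/R}\;\mathrm{Re}\langle x_l\otimes x'_l,e_u\rangle.$$
Orthonormality and the law of large numbers give $\Xi\Xi^\top\to I$ as $R\to\infty$.

Let $U_V=\gamma$ be standard Gaussian in $\mathbb R^R$, with $R\ge|\mathcal U|$, and define $V$ by
$$\Gamma(V)=(\Xi\Xi^\top)^{-1/2}\,\Xi\gamma.$$
If $\Xi\Xi^\top$ is singular, use the first $|\mathcal U|$ coordinates of $\gamma$ instead. For every parent value, $V$ is exactly uniform.

**Step 3: An ideal coupling.** Let all attributes in $\mathsf I(V)$ be equal in the two worlds, except that $x_l^+=Tx_l^-$ and $x_l'^+=T'x_l'^-$. Let $L^*$ be $L$ with $\sqrt p$ in place of $\mu$. By (9),
$$(\Xi^-\gamma)_0=L^*(\mathbf w,\Xi^+\gamma).$$
Hence $\Gamma(V^-)_0-L^*(\mathbf w,\Gamma(V^+))\to0$ in probability as $R\to\infty$.

Given $\mathbf w$, the forms $L$ and $L^*$ at $\Gamma(V^+)$ are jointly Gaussian, each standard, with correlation at least $1-\eta$. For small $\eta$ and large $R$, the two indicators in the lemma therefore differ with probability at most $\delta/2$.

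**Step 4: Realization.** Discretize the ideal coupling along successive dyadic refinements of a grid that determines $\mathbf w$. By (8), each discretization is a plan. All mediators in $\mathsf I(V)$ are relayed, by the choice of $V$. Proposition 2, applied to the ancestors of $V$, gives compatible models whose bin laws approach these plans, with total variation error tending to zero. Add the mechanism of Step 2, and any compatible mechanisms for the other attributes.

For fixed $\gamma$, each indicator is a bounded Borel function of one world on $\mathsf I(V)$. Each world is uniform there in all these models. So we can replace the two functions by step functions, with an $L^1$ error that is the same in every model. The expectation of their product therefore converges to its ideal value. Dominated convergence in $\gamma$ proves the first claim. Replacing $T$ by $-T$ proves the second. □

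**Proposition 4.** *Suppose some mediator is not relayed. Fix $\rho$ as above and $\delta>0$. From a Turing machine one can compute a finite list of instances with the following properties.*

1. *In every instance, $S$ is independent of $\mathbf X$ and has any prescribed positive rational law. The classifier is deterministic and ignores $S$. Also $P(E)=\rho$ and $|P(\hat y\mid s^-,E)-\rho|\le\delta$.*
2. *If the machine does not halt, then $|Q-\rho|\le\delta$ in every compatible model of every instance.*
3. *If it halts, some instance has a compatible model with $P\big(1_E(\bar{\mathbf Z}^-)\ne h(\bar{\mathbf X}^+)\big)\le\rho\delta$, and hence $Q\ge1-\delta$. If $\rho=1/2$, the same instance has another compatible model satisfying the first inequality with $1-h$ in place of $h$.*

*Proof.* First use the ideal classifier $1[L(\mathbf w,\Gamma(V))>t]$ and the profile $V\ge1-\rho$. The factual acceptance rate is $\rho$, because $y_0$ is independent of $L$. Lemma 5 gives $|Q-\rho|\le\|g\|/\rho$.

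By Lemmas 3 and 4, we can choose $H$, $N$ and the constant in Lemma 1 so that $\|g\|\le\rho\delta/2$ for every $\mu$ whenever the machine does not halt. These choices depend only on $k,\rho,\delta$.

Take $\eta$ from Lemma 6 for the error $\rho\delta/2$. Let each $\mu_{qr}$ range over a finite $(\eta/2)$-net of the unit sphere on $\mathrm{Win}(q,r)$, consisting of normalized integer vectors. List one instance for each combination. If a winning set is empty, the machine does not halt and the list is empty.

If the machine halts, there are strategies that win on every question pair with probability arbitrarily close to $1$. So some listed $\mu$ satisfies the hypothesis of Lemma 6.

Two changes produce instances in the sense of Definition 1.

First, approximate the ideal classifier in measure by a $\{0,1\}$-valued step function. This is effective, because $\Gamma$ maps dyadic intervals to boxes and the classifier uses half-spaces with computable coefficients. We refine until the boxes certified to lie on one side have measure close enough to $1$.

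Second, copy the bin of $V$ along a directed path to an attribute of $\mathbf Z$, resampling it uniformly with small probability at each step. Let $E$ say that this attribute is at least $1-\rho$. Give all remaining attributes uniform tables.

In every compatible model, these changes alter the classifier and the profile only on events of arbitrarily small prescribed probability. All three claims follow. □

**Theorem 1 (Sharp Bounds of the Counterfactual Quantity).** *Fix $\mathcal G$ and $\mathbf Z$. The identities*
$$ub=\max_\pi Q_\pi,\qquad lb=\min_\pi Q_\pi$$
*hold for all instances if and only if every mediator is relayed.*

**Theorem 2 (Classification of Causal Graphs).** *For fixed $\mathcal G$ and $\mathbf Z$, exactly one of the following cases occurs.*

1. *The mediators form a chain. Then the sharp bounds are computable in polynomial time.*
2. *All mediators are relayed, but they do not form a chain. Then the sharp bounds are computable rationals, and deciding whether $ub$ is at least a given rational is NP-complete.*
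3. *Some mediator is not relayed. Then, for every $\varepsilon\in(0,1/2)$, no algorithm distinguishes instances with $|DE|\le\varepsilon$ in all compatible models from instances with $DE\ge1-\varepsilon$ in some compatible model. In particular, neither sharp bound can be computed within any fixed additive error below $1/2$.*

*Proof of both theorems.* Propositions 1–3 give all the claims for relayed graphs.

For case 3, apply Proposition 4 with $\rho+2\delta\le\varepsilon$. A non-halting machine yields only instances of the first kind. A halting machine yields at least one of the second kind. Run a supposed algorithm on all the instances in parallel, until one run reports the second kind or all report the first. This decides the halting problem, a contradiction. The claim for $lb$ follows by replacing $h$ with $1-h$.

Finally, $\max_\pi Q_\pi$ is always computable, so it cannot equal $ub$ on all instances of an unrelayed graph. □

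**General densities.** Neither theorem depends on the exact histogram form. Let $k_X,k'_X$ be two families of positive conditional densities, and take a model for the first. After each mechanism, keep its output with probability $\min(1,k'_X/k_X)$. Otherwise, resample it from the normalized $(k'_X-k_X)_+$. This gives a model for the second family, and the two laws of $(\mathbf X^-,\mathbf X^+)$ differ in total variation by at most
$$\sum_s\Big(1-\int\prod_X\min(k_X,k'_X)(s,\mathbf x)\,d\mathbf x\Big).\tag{10}$$

This expression is symmetric, and it tends to zero when $k'_X\to k_X$ almost everywhere. So for arbitrary positive densities, Borel classifiers and Borel profiles of positive probability, the sharp bounds are the limits of those of almost everywhere convergent histogram approximations. In relayed graphs, they are thus limits of the finite programs of Theorem 1. The estimate also shows that the gap in Theorem 2 survives small perturbations of the tables, so it does not rely on exact independences.

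## 4 Achieving Counterfactual Fairness in Classification

Suppose we are given the tables, a list of profiles, a rational $\tau\ge0$, and rational label probabilities $P(y^+\mid s,\mathbf x)$ that depend only on $s$ and the bins. The classification error is linear in the table $h$.

**Problem Formulation 1.** *Minimize the classification error over tables $0\le h\le1$, subject to*
$$-\tau\le Q_\pi(h,E)-P(\hat y\mid s^-,E)\le\tau$$
*for every listed profile $E$ and every extreme plan $\pi$.*

**Corollary 1.** *If every mediator is relayed, this linear program gives a most accurate classifier among all Borel classifiers that are certifiably $\tau$-fair on the listed profiles. If the mediators form a chain, it is solvable in polynomial time.*

*Proof.* By Theorem 1, the constraints characterize certifiable fairness for tables.

Now take any certifiably fair Borel classifier. Shifting each attribute cyclically within its bins maps compatible models to compatible models and preserves the profiles. So every shift of the classifier is certifiably fair, with the same error. The same holds for the average over all shifts, which is a table.

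For chains, recursion (4) finds a violated constraint in polynomial time. The ellipsoid method then applies [Grötschel *et al.*, 1988]. □

In every other graph, an algorithm that guarantees fairness must sometimes give up almost all accuracy without need.

**Corollary 2.** *Suppose some mediator is not relayed, and fix rationals $\tau,\varepsilon>0$. Consider any algorithm that always returns a certifiably $\tau$-fair rational table, at a resolution of its choice. On some input, a certifiably $\tau$-fair classifier has accuracy $1$, but the output has accuracy at most $\frac12+\tau+\varepsilon$.*

*Proof.* Apply Proposition 4 with $\rho=1/2$ and $P(s^-)=\delta$, where $\delta<1$ is rational, $2\delta\le\tau$ and $3\delta\le\varepsilon$. Use $h$ as the label. If the machine does not halt, $h$ is perfectly accurate and certifiably $\tau$-fair in every instance.

If the machine halts, take the instance and the two models of part 3, and let $\tilde h$ be the output. Its values of $Q$ in the two models are within $\delta$ of $2\mathbb E[\tilde hh\mid s^+]$ and $2\mathbb E[\tilde h(1-h)\mid s^+]$, respectively. Fairness forces the two values of $Q$ to differ by at most $2\tau$. So its accuracy in the group $s^+$ is
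$$P(h=0)+\mathbb E[\tilde hh\mid s^+]-\mathbb E[\tilde h(1-h)\mid s^+]\le\tfrac12+\tau+2\delta.$$
Its overall accuracy is at most $\frac12+\tau+\varepsilon$. If the corollary were false, computing the accuracies of the outputs would decide the halting problem. □

## 5 Examples

### 5.1 Binarization Can Give a False Certificate

Take $S\to M\to V$ with two bins and uniform tables. Let the profile be $\bar M=\bar V=1$, and let $h=1[\bar M=1,\bar V=2]$.

If $M$ and $V$ are truly binary, then $M^+=M^-$ forces $V^+=V^-$, and so $Q=DE=0$. If they are continuous, a plan may keep the bin of $M$ and flip the bin of $V$, and Theorem 1 gives $ub=1$. A sharp analysis of binarized data can therefore certify a classifier that is almost maximally unfair, even when the binarized data satisfy the graph exactly.

### 5.2 Tsirelson's Bound as a Counterfactual Bound

In graph (c), take uniform tables. Let $w_j$ be the first binary digit of $A_j$, and let $G$ be the Gaussian quantile transform of $V$. Then
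$$\sup\ \mathbb E\big[(-1)^{w_1w_2}G^-G^+\big]=1/\sqrt2,$$
which is the quantum bound of Tsirelson [1980]. A coupling at $V$ that could consult $w_1$ and $w_2$ freely would give $1$.

For the upper bound, use the factorization (7), which also holds for square-integrable $f$. The parallelogram law gives
$$\Big\|\sum_{w_1,w_2}(-1)^{w_1w_2}(T_{w_1}\otimes T'_{w_2})\psi\Big\|\le\|(I\otimes(T'_0+T'_1))\psi\|+\|(I\otimes(T'_0-T'_1))\psi\|\le2\sqrt2\,\|\psi\|.$$
Divide by $4$ and apply Cauchy–Schwarz.

For the lower bound, use Step 2 of Lemma 6 with a single vector $e_0$, the Bell state. Let $M_1$ and $M_2$ apply Tsirelson's observables under $s^+$. These are unitaries with $\langle e_0,(T_{w_1}\otimes T'_{w_2})e_0\rangle=(-1)^{w_1w_2}/\sqrt2$. By the law of large numbers, $\mathbb E[G^-G^+\mid\mathbf w]$ tends to this number as $R\to\infty$.

## 6 Conclusion

For continuous attributes, one graphical condition decides whether the approach of Wu *et al.* [2019a] can be carried out sharply. If every mediator is relayed, a coupling program gives the sharp bounds, and a linear program gives the optimal fair classifier. Otherwise no algorithm achieves either goal, even approximately.

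The results concern unrestricted Markovian mechanisms, and both constructions use the fine structure of real-valued attributes. They do not rule out algorithms under quantitative smoothness or monotonicity assumptions. The corresponding classifications for mixtures of finite and continuous mediators, and for hidden confounding, are left open.
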